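\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Optimality from Adjoint Processes for Uniformly Elliptic Controlled Diffusions: A Dichotomy in the Dimension}
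\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method of successive approximations (MSA) stops at controls that satisfy a pointwise maximum principle. We ask whether some correction of the Hamiltonian makes all such controls globally optimal when the diffusion is controlled and uniformly elliptic and no convexity is assumed. The answer depends on the state dimension.

For a scalar state, a compact control set, bounded $C^2$ dynamics and costs with bounded Hessians, replacing Peng's second-order adjoint by $q/\sigma$ gives a necessary and sufficient condition. In this setting, an MSA whose soft update interpolates variances drives the cost to the global infimum from every initial control.

In each dimension $n\ge2$ we prove an impossibility theorem for $dX=\sqrt u\,dW$, with $u$ in an arbitrarily short interval. There are a smooth cost and a nonoptimal control that satisfy every closed pointwise condition which is necessary for all smooth costs. The condition may involve the state, the control, the derivatives of the running cost and the adjoint processes of all orders. If the interval is wide enough, it may also involve the cost-to-go process and its martingale integrand.
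\end{abstract}

\section{Introduction}

The method of successive approximations solves a stochastic control problem by alternating two operations: computing the state and adjoint processes of the current control, and improving the control pointwise through a Hamiltonian. It uses only quantities attached to the current trajectory. Stabilized versions are known to decrease the cost and to drive a stationarity residual to zero \cite{KSS,SS,JX,KSSZ}. These works reach the global optimum under convexity in the state and the control, as in the classical sufficient maximum principle \cite[Chapter~3]{YZ}, or for special linear-quadratic systems.

Ji and Liu \cite{JL} observed that, for controlled diffusions, the choice of Hamiltonian determines where the iteration can stagnate. Their soft-update MSA (SU-MSA) selects candidates with Peng's corrected Hamiltonian \cite{Peng},
\begin{equation}\label{eq:peng}
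\cH^u_t(a)=H^u_t(a)+\tfrac12\Tr\big[\Delta\sigma^\top P_t\,\Delta\sigma\big],
\qquad \Delta\sigma=\sigma(t,X_t,a)-\sigma(t,X_t,u_t),
\end{equation}
where $H^u$ is the ordinary Hamiltonian and $P$ is the second-order adjoint. They show that the correction removes some nonoptimal stagnation points. It removes all of them when the problem admits an exact It\^o reduction to a state-independent cost.

This raises a general question. Can the Hamiltonian be corrected, using more adjoint processes if necessary, so that the stagnation points are exactly the optimal controls? We answer it for uniformly elliptic diffusions. Our main results are as follows.

First, the answer is yes for a scalar state (Theorem~\ref{thm:one}). Suppose that the control set $U$ is compact, that $b,\sigma$ are bounded with two bounded state derivatives, that $\sigma\ge\lambda>0$, and that the costs have bounded Hessians. Let $(p,q)$ be the first-order adjoint of an admissible control $u$. Then $u$ is globally optimal if and only if
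\begin{equation}\label{eq:intro}
u_t\in\argmin_{a\in U}\Big\{H_t^u(a)+\frac12\,\frac{q_t}{\sigma(t,X_t,u_t)}\,(\Delta\sigma)^2\Big\},
\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
No convexity, short horizon, regularity of $u$, or weak dependence of $\sigma$ on the control is required. The equivalence is stable: a sequence of controls is minimizing exactly when its residuals for \eqref{eq:intro} tend to zero. It follows that a soft-update MSA on relaxed controls, which needs no second-order adjoint, converges in cost to the global infimum. This covers the scalar double-actuator problem of \cite{JL}. We do not obtain a rate for the optimality gap.

Second, the answer is no in every dimension $n\ge2$ (Theorem~\ref{thm:nogo}). For the system $dX=\sqrt u\,dW$, we construct a smooth running cost, strictly convex in the action before the terminal time, whose value function is zero and whose optimal control is constant. We also construct a control with positive cost that passes \emph{every} closed pointwise test which is necessary for optimality for all smooth costs. The test may use the adjoint processes of all orders. When $\max U/\min U\ge10^5$, it may also use the cost-to-go process and its martingale integrand. Thus no continuous correction of the Hamiltonian built from these quantities can keep all optimal controls as stagnation points and remove all others.

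Condition \eqref{eq:intro} is suggested by the classical relations $p=V_x$, $q=V_{xx}\sigma$ and $V_{xx}\le P$ along an optimal trajectory with smooth value function $V$ \cite[Chapter~5]{YZ}. Its sufficiency is a uniqueness statement for a forward--backward system whose diffusion coefficient depends on $q$ in a discontinuous, set-valued way. This lies outside the decoupling theory of \cite{MPY,Del}. As in the nodal-set approach of Ma, Zhang and Zheng \cite{MZZ}, we confine the scalar backward component between two deterministic functions. We build these functions by penalizing the Hamiltonian gap, and we show that they have a common limit.

In higher dimensions, the error $p-V_x$ can be driven by noise orthogonal to itself. We use this noise to select actions, and the selected actions steer the error to zero at the terminal time. Orthogonal noise is familiar from stochastic representations of curvature flows \cite{ST}. A related issue arises for second-order BSDEs: uniqueness is proved in \cite{CSTV} under a continuity condition on the gamma process, and it fails in the square-integrable class \cite{STZ}. In our setting the drift of $p$ is prescribed by the adjoint equation, and the nonoptimal control must also be indistinguishable from optimal ones. The impossibility theorem does not concern methods that use information on the whole state space, such as policy iteration \cite{Miao}.

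Section~2 fixes the setting. Section~3 presents the algorithm and its descent estimate. Section~4 treats dimension one, and Section~5 treats higher dimensions.

\section{Preliminaries}

\subsection{Basic settings and problem formulation}

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented natural filtration. We write $\E_t$ for conditional expectation and $M:N=\Tr(MN^\top)$. Let $U$ be a nonempty compact subset of a Euclidean space. An admissible control is a progressively measurable $U$-valued process $u$. Its state and cost are
\[
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\quad X_0=x_0\in\R^n,\qquad
J(u)=\E\Big[\Phi(X_T)+\int_0^Tf(t,X_t,u_t)\,dt\Big].
\]
We put $J_{\inf}=\inf_uJ(u)$.

\begin{assumption}\label{ass}
The functions $b,\sigma,f,\Phi$ are twice differentiable in $x$. They and their first two $x$-derivatives are jointly continuous. The functions $b,b_x,b_{xx},\sigma,\sigma_x,\sigma_{xx},f_{xx},\Phi_{xx}$ are bounded. The matrix $\sigma$ is symmetric, and $\sigma\ge\lambda I$ for some $\lambda>0$.
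\end{assumption}

This assumption is in force throughout. Constants denoted by $C$ do not depend on the control.

A relaxed control is a progressively measurable process $m$ with values in the probability measures on $U$. As in \cite{ENJ}, it averages the generator. Put $A=\sigma^2$ and
\[
\psi(t,x,m)=\int_U\psi(t,x,a)\,m(da)\quad(\psi=b,A,f),\qquad S(t,x,m)=A(t,x,m)^{1/2}.
\]
The state $X=X^m$ and the cost $J(m)$ are defined with the coefficients $b,S,f$. An admissible control $u$ is identified with $m_t=\delta_{u_t}$.

With $H(t,x,p,q,m)=p\cdot b+q:S+f$, the first-order adjoint solves
\[
dp_t=-H_x(t,X_t,p_t,q_t,m_t)\,dt+q_t\,dW_t,\qquad p_T=\Phi_x(X_T).
\]
The exponential martingale inequality and the standard BSDE estimates \cite{EPQ} give, uniformly in $m$,
\begin{equation}\label{eq:moments}
\PP\Big(\sup_t|X_t|\ge R\Big)\le Ce^{-R^2/C},\qquad
\E\sup_t|p_t|^4+\E\int_0^T|q_t|^2dt\le C .
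\end{equation}

\subsection{The $G$-function and the residual}

For a symmetric matrix $\gamma$, set
\[
G(t,x,p,\gamma,a)=p\cdot b(t,x,a)+\tfrac12\gamma:A(t,x,a)+f(t,x,a),\qquad
F=\min_{a\in U}G,\qquad \cR=G-F .
\]
We extend $G$ and $\cR$ to measures by integration in $a$. The functions $G,G_x,F,\cR$ are Lipschitz in $(p,\gamma)$, uniformly in the other variables.

Write $S_t=S(t,X_t,m_t)$, and let $\Gamma_t$ be the unique symmetric solution of
\begin{equation}\label{eq:Gamma}
S_t\Gamma_t+\Gamma_tS_t=q_t+q_t^\top .
\end{equation}
Then $|\Gamma_t|\le C|q_t|$, and $\Gamma_t=q_t/S_t$ when $n=1$. The residual of $m$ is
\[
r(m)=\E\int_0^T\rho_t\,dt,\qquad \rho_t=\cR(t,X_t,p_t,\Gamma_t,m_t)\ge0 .
\]
By \eqref{eq:moments}, $\rho$ is bounded in $L^2(dt\otimes d\PP)$, uniformly in $m$.

Suppose that an admissible control satisfies $q_t=\Gamma_t\sigma(t,X_t,u_t)$, as it always does when $n=1$. Expanding the square gives
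\begin{equation}\label{eq:HG}
\cH^u_t(a)-\cH^u_t(u_t)=G(a)-G(u_t)+\tfrac12\Tr\big[\Delta\sigma^\top(P_t-\Gamma_t)\Delta\sigma\big],
\end{equation}
where $G$ is evaluated at $(t,X_t,p_t,\Gamma_t)$. This identity holds with any symmetric matrix in place of $P_t$. Taking $\Gamma_t$ shows that, for $n=1$, condition \eqref{eq:intro} is equivalent to $r(u)=0$.

\section{Soft-Update MSA in the Variance}

\subsection{The algorithm}

Let $C_{\rm ub}$ be the constant in Proposition~\ref{prop:descent} below. Start from any relaxed control $m^0$. Given $m^j$, compute $(X^j,p^j,\Gamma^j)$ and use a Borel selector to choose
\[
v^j_t\in\argmin_{a\in U}G(t,X^j_t,p^j_t,\Gamma^j_t,a).
\]
Then set
\begin{equation}\label{eq:alg}
m^{j+1}=(1-\eta_j)m^j+\eta_j\delta_{v^j},\qquad
\eta_j=\min\Big\{1,\frac{r(m^j)}{2C_{\rm ub}}\Big\}.
\end{equation}
This is a Frank--Wolfe step \cite{FW}. The soft update of \cite{JL} interpolates actions, whereas \eqref{eq:alg} interpolates drifts, covariances and running costs.

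\subsection{An analytical comparison with SU-MSA}

The correction \eqref{eq:peng} is not sufficient even for $n=1$. Take $x_0=0$, $b=\Phi=0$, $U=[1,2]\times[-1,1]^2$, $\sigma(a)=a_1$ and
\[
f(t,x,a)=(a_2-\cos x)^2+(a_3-\sin x)^2-\tfrac12(T-t)(a_1-1)^2 .
\]
For $u_t=(1,\cos W_t,\sin W_t)$ we have $p=q=0$ and $P_t=2(T-t)$. Hence
\[
\cH^u_t(a)=(a_2-\cos W_t)^2+(a_3-\sin W_t)^2+\tfrac12(T-t)(a_1-1)^2 ,
\]
and SU-MSA stops at $u$. However, $J(u)=0$, while the control $(2,\cos2W_t,\sin2W_t)$ has cost $-T^2/4$. The process $P$ prices additional noise as if later actions could not react to it. Here $\Gamma=0$ and $r(u)=T^2/4$, so \eqref{eq:alg} continues.

\subsection{A cost upper bound}

\begin{proposition}\label{prop:descent}
In any dimension, there is $C_{\rm ub}>0$ with the following property. If $m$ is a relaxed control, $v$ is a progressively measurable pointwise minimizer of its $G$-function, and $\eta\in[0,1]$, then
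\[
J\big((1-\eta)m+\eta\delta_v\big)\le J(m)-\eta\,r(m)+C_{\rm ub}\eta^2 .
\]
Consequently, one step of \eqref{eq:alg} lowers the cost by at least $r(m^j)^2/C$, and $\sum_jr(m^j)^2<\infty$.
\end{proposition}

\begin{proof}
Let $m^\eta=(1-\eta)m+\eta\delta_v$ have state $X^\eta$, and put $\delta X=X^\eta-X$. The matrix square root is smooth on positive definite matrices. Thus $b(t,x,m^\eta_t)$ and $S(t,x,m^\eta_t)$ have bounded first and second derivatives in $(x,\eta)$. In particular, $\E\sup_t|\delta X_t|^4\le C\eta^4$.

Put $h_t(x,\eta)=H(t,x,p_t,q_t,m^\eta_t)$. It\^o's formula for $p\cdot\delta X$ gives
\begin{align*}
J(m^\eta)-J(m)={}&\E\big[\Phi(X^\eta_T)-\Phi(X_T)-\Phi_x(X_T)\cdot\delta X_T\big]\\
&+\E\int_0^T\big[h_t(X^\eta_t,\eta)-h_t(X_t,0)-\partial_xh_t(X_t,0)\cdot\delta X_t\big]dt .
\end{align*}
The second derivatives of $h_t$ are bounded by $C(1+|x|+|p_t|+|q_t|)$. By Taylor's formula, Cauchy--Schwarz and \eqref{eq:moments}, the right side is at most
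\[
\eta\,\E\int_0^T\partial_\eta h_t(X_t,0)\,dt+C\eta^2 .
\]
Since $\partial_\eta A=S\,\partial_\eta S+\partial_\eta S\,S$, equation \eqref{eq:Gamma} gives $q:\partial_\eta S=\frac12\Gamma:\partial_\eta A$ at $\eta=0$. Therefore $\partial_\eta h_t(X_t,0)=G(v_t)-G(m_t)=-\rho_t$. The last assertions follow because $r$ and $J$ are bounded.
\end{proof}

\section{Global Optimality in Dimension One}

\begin{theorem}[Characterization of optimality and global convergence]\label{thm:one}
Let $n=1$ and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] The infimum of $J$ over relaxed controls equals $J_{\inf}$. For every sequence of relaxed controls, $J(m^j)\to J_{\inf}$ if and only if $r(m^j)\to0$.
\item[(ii)] An admissible control is globally optimal if and only if it satisfies \eqref{eq:intro}.
\item[(iii)] From every initial control, the iterates \eqref{eq:alg} satisfy $J(m^j)\downarrow J_{\inf}$.
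\end{enumerate}
\end{theorem}

\begin{remark}
A term $\beta x$ with constant $\beta$ may be added to $b$. The change of state $e^{-\beta t}X_t$ removes it, multiplies $(p,\Gamma)$ by $(e^{\beta t},e^{2\beta t})$, and leaves $\rho$ and the minimizers of $G$ unchanged. The theorem therefore applies to the scalar double-actuator problem of \cite[Section~5]{JL}.
\end{remark}

\subsection{Auxiliary estimates}

Fix constants with $0<c_0\le A/2\le c_1$. Put $w(x)=1/\cosh x$, so that $|w'|\le w$, and let
\[
\|h\|^2=\int_0^T\!\!\int_\R h^2w\,dx\,dt .
\]
Let $\cW$ be the space of functions for which $\|\varphi\|_\cW=\|\varphi\|+\|\varphi_t\|+\|\varphi_x\|+\|\varphi_{xx}\|$ is finite.

We use the standard parabolic embeddings in one space dimension \cite{LSU}. Each $\varphi\in\cW$ is continuous, and
\begin{equation}\label{eq:growth}
|\varphi(t,x)|\le Ce^{|x|/2}\|\varphi\|_\cW .
\end{equation}
Every bounded sequence in $\cW$ has a subsequence that converges weakly in $\cW$ and locally uniformly, and whose first $x$-derivatives converge in $L^2_{\rm loc}$ and almost everywhere.

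\begin{lemma}\label{lem:krylov}
Uniformly over relaxed controls,
\begin{equation}\label{eq:krylov}
\E\int_0^T|h(t,X_t)|\,dt\le C\|h\|,\qquad
\E\int_0^T\varphi_x(t,X_t)^2\,dt\le C\|\varphi\|_\cW^2 .
\end{equation}
It\^o's formula holds for $\varphi(t,X_t)$ whenever $\varphi\in\cW$.
\end{lemma}

\begin{proof}
Krylov's estimate \cite[Chapter~2]{Kry} applies to a scalar It\^o process with bounded drift and with diffusion bounded above and away from zero. It gives $\E\int_0^T|h(t,X_t)|dt\le C\|h\|_{L^2((0,T)\times\R)}$. For each $i\in\mathbb Z$, apply it to $h\mathbf 1_{[i,i+1]}$, conditionally from the first entrance time into $[i,i+1]$. By \eqref{eq:moments}, this interval contributes at most $Ce^{-i^2/C}e^{|i|/2}\|h\|$. Summing over $i$ proves the first bound.

The second bound follows from $\sup_xw\varphi_x^2\le C\int(\varphi_x^2+\varphi_{xx}^2)w\,dx$ and $\E e^{|X_t|}\le C$. It\^o's formula extends from smooth functions by density, using \eqref{eq:growth} and \eqref{eq:krylov}.
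\end{proof}

The next lemma uses the perturbation method of Cordes and Campanato; see \cite{MPS}. In one space dimension it needs no restriction on $c_1/c_0$.

\begin{lemma}\label{lem:pde}
Let $\cA(t,x,p,\gamma,\xi)$ be measurable and $L$-Lipschitz in $(p,\gamma)$. Suppose that its difference quotients in $\xi$ lie in $[c_0,c_1]$, and that
\[
|\cA(t,x,p,\gamma,0)|\le K(1+|x|+|p|+|\gamma|).
\]
Then the equation
\[
\varphi_t+\cA(t,x,\varphi,\varphi_x,\varphi_{xx})=0,\qquad\varphi(T,\cdot)=\Phi_x,
\]
has a solution in $\cW$. Its norm is bounded by a constant that depends on $K$ but not on $L$.
\end{lemma}

\begin{proof}
For $\|h\|<\infty$, the problem $\psi_t+c_1\psi_{xx}=h$, $\psi(T)=\Phi_x$, has a unique solution in $\cW$. This is the linear $L^2$ theory applied to $w^{1/2}\psi$.

Let $\|\cdot\|_\beta$ be the norm with weight $e^{\beta t}w$. If $\psi\in\cW$ and $\psi(T)=0$, integration by parts gives $\|\psi\|_\beta\le\frac2\beta\|\psi_t\|_\beta$ and
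\[
\langle\psi_t,\psi_{xx}\rangle_\beta\ge\tfrac\beta2\|\psi_x\|_\beta^2-\|\psi_t\|_\beta\|\psi_x\|_\beta
\ge\tfrac\beta4\|\psi_x\|_\beta^2-\tfrac1\beta\|\psi_t\|_\beta^2 .
\]
Put $N_\beta(\psi)=\|\psi_t+c_1\psi_{xx}\|_\beta$ and expand its square. For $\beta\ge\max\{1,4c_1\}$ we obtain
\begin{equation}\label{eq:N}
c_1\|\psi_{xx}\|_\beta\le N_\beta(\psi),\qquad
\|\psi_t\|_\beta\le\sqrt2\,N_\beta(\psi),\qquad
\|\psi\|_\beta+\|\psi_x\|_\beta\le C\beta^{-1/2}N_\beta(\psi).
\end{equation}

On $\{\varphi\in\cW:\varphi(T)=\Phi_x\}$, map $\varphi$ to the solution of the linear problem with right side $c_1\varphi_{xx}-\cA(t,x,\varphi,\varphi_x,\varphi_{xx})$. By \eqref{eq:N}, this map has Lipschitz constant at most $1-c_0/c_1+CL\beta^{-1/2}$ in the complete metric defined by $N_\beta$. For large $\beta$ it therefore has a fixed point $\varphi$.

Let $\varphi^0$ solve the linear problem with $h=0$, and put $\psi=\varphi-\varphi^0$. Then
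\[
|\psi_t+c_1\psi_{xx}|\le(c_1-c_0)|\varphi_{xx}|+K(1+|x|+|\varphi|+|\varphi_x|).
\]
Hence $N_\beta(\psi)\le(1-c_0/c_1+CK\beta^{-1/2})N_\beta(\psi)+C_{K,\beta}$. A new choice of $\beta$, depending on $K$ but not on $L$, gives the bound.
\end{proof}

\subsection{Penalized barriers for the adjoint}

Define
\[
\cD(t,x,p,\gamma,\xi,a)=G_x(t,x,p,\gamma,a)+\gamma\,b(t,x,a)+\tfrac12\xi A(t,x,a).
\]
At $(p,\gamma,\xi)=(\varphi,\varphi_x,\varphi_{xx})$, this is the total $x$-derivative of $G(t,x,\varphi,\varphi_x,a)$ for fixed $a$. For $k\ge1$ put
\[
\cA_k^+=\max_{a\in U}(\cD-k\cR),\qquad \cA_k^-=\min_{a\in U}(\cD+k\cR).
\]
Since $\min_a\cR=0$, both operators lie between $\min_a\cD$ and $\max_a\cD$. They therefore satisfy Lemma~\ref{lem:pde} with $K$ independent of $k$. The resulting solutions $\varphi^\pm_k$ are bounded in $\cW$, uniformly in $k$.

\begin{proposition}[The barriers have a common limit]\label{prop:limit}
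The equation
\begin{equation}\label{eq:theta}
\theta_t+\partial_x\big[F(t,x,\theta,\theta_x)\big]=0,\qquad\theta(T,\cdot)=\Phi_x,
\end{equation}
has a unique solution $\theta\in\cW$. Both $\varphi^+_k$ and $\varphi_k^-$ converge to $\theta$ locally uniformly.
\end{proposition}

\begin{proof}
The difference $\psi$ of two solutions satisfies $\psi_t+\partial_x(\alpha\psi_x+\beta\psi)=0$, where $\alpha\in[c_0,c_1]$ and $\beta$ is bounded. Testing with $w\psi$ gives $-\frac d{dt}\int\psi^2w\le C\int\psi^2w$. Uniqueness follows.

It remains to show that every subsequential limit solves \eqref{eq:theta}. We treat $\varphi_k=\varphi_k^+$; the other sign is symmetric. Let $\varphi_k\to\theta$ along a subsequence, in all the senses listed after \eqref{eq:growth}. Put
\[
e_k=\theta_t+\cA^+_k(t,x,\varphi_k,\partial_x\varphi_k,\theta_{xx}),\qquad
e=\theta_t+\partial_x\big[F(t,x,\theta,\theta_x)\big].
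\]

\emph{Step 1: $e_k\to e$ in $L^2_{\rm loc}$.} For almost every $t$, both $\theta_x$ and $F(t,x,\theta,\theta_x)$ are locally absolutely continuous in $x$. Fix a point $(t,x)$ at which both are differentiable in $x$ and $\partial_x\varphi_k\to\theta_x$.

Call $a$ active if $\cR(t,x,\theta,\theta_x,a)=0$. For such an $a$, the nonnegative function $\cR(t,\cdot,\theta,\theta_x,a)$ has a minimum at $x$. Hence
\begin{equation}\label{eq:envelope}
\cD(t,x,\theta,\theta_x,\theta_{xx},a)=\partial_x\big[F(t,x,\theta,\theta_x)\big]\qquad\text{for every active }a .
\end{equation}

Write $\cD_k$ and $\cR_k$ for the functions evaluated at $(t,x,\varphi_k,\partial_x\varphi_k,\theta_{xx})$. Let $a_k$ maximize $\cD_k-k\cR_k$, and let $a_k'$ be a zero of $\cR_k$. Then
\[
\cD_k(a_k')\le\cD_k(a_k)-k\cR_k(a_k)\le\cD_k(a_k).
\]
The functions $\cD_k$ converge uniformly on $U$, so $\cR_k(a_k)\to0$. All limit points of $(a_k)$ and $(a_k')$ are thus active. By \eqref{eq:envelope}, the two outer terms have the same limit, and $e_k\to e$ at the chosen point. Finally,
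\[
|e_k|\le|\theta_t|+C\big(1+|x|+|\varphi_k|+|\partial_x\varphi_k|+|\theta_{xx}|\big).
\]
The right side converges in $L^2_{\rm loc}$, so dominated convergence completes this step.

\emph{Step 2: $e=0$.} The difference $\psi=\varphi_k-\theta$ satisfies
\begin{equation}\label{eq:diff}
\psi_t+\alpha_k\psi_{xx}=-e_k,\qquad \psi(T)=0,\qquad c_0\le\alpha_k\le c_1 .
\end{equation}
Multiply by $\zeta^2\psi_{xx}$, where $\zeta\in C_c^\infty(\R)$, and integrate by parts. This gives
\[
\tfrac12\int\zeta^2\psi_x(0,x)^2dx+c_0\iint\zeta^2\psi_{xx}^2
\le2\iint\zeta\zeta'\psi_t\psi_x-\iint\zeta^2e_k\psi_{xx}.
\]
As $k\to\infty$, $\psi_t$ and $\psi_{xx}$ tend weakly to zero, while $\psi_x$ and $e_k$ converge strongly in $L^2_{\rm loc}$. The right side tends to zero, so $\psi_{xx}\to0$ strongly in $L^2_{\rm loc}$. The weak limit of \eqref{eq:diff} is then $e=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

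\emph{Step 1: verification.} Set $V(t,x)=\Phi(x)+\int_t^TF(s,x,\theta,\theta_x)\,ds$. By \eqref{eq:theta}, $V_x=\theta$. Thus $V\in\cW$ and $V_t+F(t,x,V_x,V_{xx})=0$. Lemma~\ref{lem:krylov} gives, for every relaxed control,
\begin{equation}\label{eq:verif}
J(m)-V(0,x_0)=\E\int_0^T\cR\big(t,X_t,\theta(t,X_t),\theta_x(t,X_t),m_t\big)\,dt\ge0 .
\end{equation}

Choose continuous, compactly supported $\theta^1,\theta^2$ with $\|\theta-\theta^1\|+\|\theta_x-\theta^2\|\le\varepsilon$. On each interval of a time grid, use the action that minimizes $G(t,X_t,\theta^1,\theta^2,\cdot)$ at the left endpoint. This defines an admissible control $u$.

The function $\cR(t,x,\theta^1,\theta^2,a)$ is continuous and has quadratic growth. Along $(X,u)$ it vanishes at the grid points, so its expected integral tends to zero with the mesh. By \eqref{eq:krylov} and \eqref{eq:verif}, $J(u)\le V(0,x_0)+C\varepsilon+o(1)$. Both infima therefore equal $V(0,x_0)$.

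\emph{Step 2: comparison with the barriers.} Fix $k$ and write $\varphi=\varphi_k^+$. Put $Y_t=p_t-\varphi(t,X_t)$ and $Z_t=S_t(\Gamma_t-\varphi_x(t,X_t))$. Since $S_x=A_x/(2S)$, the driver of the adjoint equation is $G_x(t,X_t,p_t,\Gamma_t,m_t)$. Hence $dY=-\beta\,dt+Z\,dW$ and $Y_T=0$, where
\[
\beta=G_x(p,\Gamma,m)-G_x(\varphi,\varphi_x,m)+\varphi_t+\int_U\cD(\varphi,\varphi_x,\varphi_{xx},a)\,m(da).
\]
Here the arguments $(t,X_t)$ are suppressed.

The equation for $\varphi$ gives $\varphi_t+\cD\le k\cR$ for all $a$, outside a null set of points $(t,x)$. By \eqref{eq:krylov}, the state spends no time in that set. The Lipschitz bounds on $G_x$ and $\cR$ then give
\[
\beta_t\le C_k(|Y_t|+|Z_t|)+k\rho_t .
\]
It\^o's formula for $(Y^+)^2$, Young's inequality and Gronwall's lemma yield
\[
\sup_t\E(Y_t^+)^2\le C_k\,\E\int_0^TY_t^+\rho_t\,dt
\le C_k\|Y\|_{L^4}\|\rho\|_{L^1}^{1/2}\|\rho\|_{L^2}^{1/2}\le C_k\,r(m)^{1/2}.
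\]
These norms refer to $dt\otimes d\PP$, and we used \eqref{eq:moments} and \eqref{eq:growth}. The same argument applies to $(\varphi_k^-(t,X_t)-p_t)^+$. Therefore
\begin{equation}\label{eq:pclose}
\|p-\theta(\cdot,X)\|_{L^2}\le C_k\,r(m)^{1/4}+\varepsilon_k,\qquad
\varepsilon_k=\sup_m\sum_\pm\|(\varphi_k^\pm-\theta)(\cdot,X^m)\|_{L^2}.
\end{equation}
Proposition~\ref{prop:limit}, \eqref{eq:growth} and \eqref{eq:moments} show that $\varepsilon_k\to0$.

\emph{Step 3: convergence of $\Gamma$.} Suppose that $r(m^j)\to0$. Define $Y^j,Z^j,\beta^j$ as in Step~2, with $\theta$ in place of $\varphi$. Letting $j\to\infty$ and then $k\to\infty$ in \eqref{eq:pclose} gives $Y^j\to0$ in $L^2$.

With $h=|\theta_t|+|\theta_x|+|\theta_{xx}|$, we have
\[
|\beta^j_t|\le C\big(1+|X^j_t|+|p^j_t|+|q^j_t|+h(t,X^j_t)\big).
\]
This family is uniformly integrable, by \eqref{eq:moments} and by \eqref{eq:krylov} applied to $h\mathbf 1_{\{h>N\}}$. It\^o's formula for $(1+|Y^j|^2)^{1/2}-1$ now gives
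\[
\frac12\,\E\int_0^T\frac{|Z^j_t|^2}{(1+|Y^j_t|^2)^{3/2}}\,dt
\le\E\int_0^T\min\{1,|Y^j_t|\}\,|\beta^j_t|\,dt\longrightarrow0 .
\]
Thus $Z^j\to0$ in measure. The sequence is bounded in $L^2$, so it tends to zero in $L^1$. By \eqref{eq:verif},
\[
0\le J(m^j)-J_{\inf}\le r(m^j)+C\,\E\int_0^T\big(|Y^j_t|+|Z^j_t|\big)\,dt\longrightarrow0 .
\]

Conversely, Proposition~\ref{prop:descent} gives $r(m)^2\le C(J(m)-J_{\inf})$. This proves (i). Constant sequences and \eqref{eq:HG} give (ii). Part (iii) follows from (i) and Proposition~\ref{prop:descent}. \qed

\section{Impossibility in Higher Dimensions}

\subsection{Pointwise conditions}

Let $U\subset(0,\infty)$ be a compact interval with nonempty interior. Take $T=1$ and consider
\begin{equation}\label{eq:system}
dX_t=\sqrt{u_t}\,dW_t,\qquad X_0=0\in\R^n .
\end{equation}
A \emph{smooth cost} is a pair $f\in C_b^\infty([0,1]\times\R^n\times U)$, $\Phi\in C_b^\infty(\R^n)$. All these problems satisfy Assumption~\ref{ass} and the basic regularity assumption of \cite{JL}.

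For $k\ge0$, the adjoint process of order $k$ takes values in the symmetric $k$-tensors and solves
\[
dP^k_t=-D_x^kf(t,X_t,u_t)\,dt+\sum_{j=1}^nQ^{k,j}_t\,dW^j_t,\qquad P^k_1=D^k\Phi(X_1).
\]
Thus $P^0$ is the cost-to-go, $(P^1,Q^1)=(p,q)$, and $P^2$ is Peng's process $P$. We collect the pointwise information about $u$ in
\[
\Theta^u_t=\Big(t,\ X_t,\ u_t,\ (P^k_t,Q^k_t)_{k\ge0},\ \big(D^k_xf(t,X_t,\cdot)\big)_{k\ge0}\Big).
\]
The last entries are continuous functions on $U$, with the uniform norm. The space of all such tuples carries the product topology.

\begin{definition}
A \emph{pointwise condition} is a closed set $\cS$ of tuples. A control \emph{satisfies} $\cS$ if $\Theta_t^u\in\cS$, $dt\otimes d\PP$-a.e. The condition is \emph{necessary} if every optimal control of every smooth cost satisfies it. It is \emph{sufficient} if, for every smooth cost, each control that satisfies it is optimal.
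\end{definition}

For example, let $K(\Theta,a)$ be any continuous function. Then $u_t\in\argmin_aK(\Theta^u_t,a)$ is a pointwise condition. This includes Peng's principle and the condition $r(u)=0$.

\begin{theorem}[No pointwise condition characterizes optimality]\label{thm:nogo}
Let $n\ge2$ and consider \eqref{eq:system}. There are a smooth cost and an admissible control $u$ with $J(u)>0=J_{\inf}$ such that:
\begin{enumerate}
\item[(i)] $u$ satisfies every necessary pointwise condition that does not involve $(P^0,Q^0)$;
\item[(ii)] if $\max U/\min U\ge10^5$, then $u$ satisfies every necessary pointwise condition.
\end{enumerate}
The cost has $\Phi=0$, $f\ge0$, and $f_{aa}>0$ for $t<1$. Its unique optimal control is constant.
\end{theorem}

Together with Theorem~\ref{thm:one}(ii), this gives the dichotomy.

\begin{corollary}
The system \eqref{eq:system} admits a necessary and sufficient pointwise condition not involving $(P^0,Q^0)$ if and only if $n=1$. If $\max U/\min U\ge10^5$, the same holds for unrestricted pointwise conditions.
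\end{corollary}

\subsection{Tuples that no necessary condition can exclude}

We first show that a few classical relations force a tuple into every necessary condition. The proof builds auxiliary costs from a prescribed value function, by the It\^o reduction also used in \cite{JL}.

\begin{proposition}\label{prop:real}
Let $\bar t\in(0,1)$, $\bar x\in\R^n$ and $\bar a\in\operatorname{int}U$. Let $f$ be a smooth running cost with $f_{aa}(\bar t,\cdot,\cdot)>0$. Let $\bar P^k$ and $\bar Q^{k,j}$ be symmetric $k$-tensors. Suppose that, for some symmetric matrix $\Gamma$,
\begin{equation}\label{eq:relations}
\bar Q^0=\sqrt{\bar a}\,\bar P^1,\qquad
\bar Q^1=\sqrt{\bar a}\,\Gamma,\qquad
\bar P^2\ge\Gamma,\qquad
\tfrac12\Tr\Gamma+f_a(\bar t,\bar x,\bar a)=0 .
\end{equation}
Then the tuple $\big(\bar t,\bar x,\bar a,(\bar P^k,\bar Q^k)_k,(D_x^kf(\bar t,\bar x,\cdot))_k\big)$ belongs to every necessary pointwise condition $\cS$.
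\end{proposition}

\begin{proof}
Since $\cS$ is closed, we may assume $\bar P^2>\Gamma$. Fix $N\ge2$. It suffices to find points of $\cS$ that have the prescribed time, state, action and cost derivatives, and whose adjoint entries of orders at most $N$ approach the prescribed ones.

\emph{Step 1: matching the running cost.} Choose $V_0\in C_c^\infty(\R^n)$ that agrees near $\bar x$ with
\[
\bar P^0+\bar P^1\cdot(x-\bar x)+\tfrac12(x-\bar x)^\top\Gamma(x-\bar x).
\]
For $x$ near $\bar x$, the strictly convex function $a\mapsto\frac12a\Tr\Gamma+f(\bar t,x,a)$ has a minimizer $\alpha_0(x)$ and a minimum $F_0(x)$. Both are smooth by the implicit function theorem, and $\alpha_0(\bar x)=\bar a$. Extend them to functions in $C_b^\infty(\R^n)$, with $\alpha_0$ valued in $U$.

For a cutoff $\kappa\ge0$ that has small support and equals $1$ near $\bar x$, put
\[
g_0(x,a)=\kappa(x)\big[\tfrac12a\Tr\Gamma+f(\bar t,x,a)-F_0(x)\big].
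\]
Then $g_0\ge0$ and $g_0(x,\alpha_0(x))=0$.

\emph{Step 2: tracking costs.} Choose $v_1,\dots,v_L\in\R^n$ such that $\sum_iv_i^{\otimes2}=\bar P^2-\Gamma$, and such that the tensors $v_i^{\otimes k}$ span the symmetric $k$-tensors for each $2\le k\le N$. To obtain them, take small multiples of a spanning family and diagonalize the remaining positive definite matrix.

Choose $U$-valued functions $\alpha_i\in C_b^\infty$ that equal $\bar a+v_i\cdot(x-\bar x)$ near $\bar x$. For affine functions $c_{ik}$ with $c_{i2}(\bar x)=1$, put
\[
g_i(x,a)=\kappa_1(x)\,\kappa_2(\alpha_i(x)-a)\sum_{k=2}^Nc_{ik}(x)\frac{(\alpha_i(x)-a)^k}{k!}.
\]
The nonnegative cutoffs $\kappa_1,\kappa_2$ equal $1$ near $\bar x$ and $0$, respectively. Once the $c_{ik}$ are fixed, we take their supports so small that $g_i\ge0$. Clearly $g_i(x,\alpha_i(x))=0$.

For $0\le i\le L$, let $M_i^k(x)=(D_x^kg_i)(x,\alpha_i(x))$. Then $M_i^0=M_i^1=0$. For $i\ge1$, $2\le k\le N$ and $x$ near $\bar x$,
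\[
M_i^k(x)=c_{ik}(x)\,v_i^{\otimes k}+R_i^k .
\]
Here $R_i^2=0$, and for $k\ge3$ the tensor $R_i^k$ is constant and depends only on $v_i$ and $\nabla c_{i,k-1}$. By the spanning property, we can choose the $c_{ik}$ recursively in $k$ so that
\begin{equation}\label{eq:match}
\sum_{i=1}^LM_i^k(\bar x)=\bar P^k-D^kV_0(\bar x),\qquad
\sum_{i=1}^L\partial_jM_i^k(\bar x)=\frac{\bar Q^{k,j}}{\sqrt{\bar a}}\qquad(2\le k\le N).
\end{equation}

\emph{Step 3: the auxiliary problem.} For small $\delta>0$, let $\ell_0(t)\in[0,1]$ be smooth, equal to $1$ on $[0,\bar t]$ and zero from $\bar t+\delta$ on. For $1\le i\le L$, let $\ell_i\ge0$ be smooth, with integral $1$ and support in $(\bar t+i\delta,\bar t+(i+1)\delta)$. Define
\[
\tilde V=V_0-(t-\bar t)F_0,\qquad
\tilde g=\sum_{i=0}^L\ell_i\,g_i,\qquad
\tilde f=\tilde g-\tilde V_t-\tfrac12a\Delta\tilde V,\qquad
\tilde\Phi=\tilde V(1,\cdot).
\]
This is a smooth cost, and $\tilde f(\bar t,x,\cdot)=f(\bar t,x,\cdot)$ for $x$ near $\bar x$. By It\^o's formula, the cost of a control $u$ is $\tilde V(0,0)+\E\int_0^1\tilde g(t,X_t,u_t)\,dt$.

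Use the feedback $\alpha_0$ at first, and switch to $\alpha_i$ at time $\bar t+i\delta$. This feedback is Lipschitz in $x$, so it defines an admissible control. It makes $\tilde g$ vanish, so it is optimal. It\^o's formula for $D^k\tilde V$ shows that its adjoints are
\[
P^k_t=(D^k\tilde V+\Pi^k)(t,X_t),\qquad
\Pi^k(t,x)=\sum_{i=0}^L\E\int_t^1\ell_i(s)M_i^k(X^{t,x}_s)\,ds,
\]
where $X^{t,x}$ is the flow of the feedback. For $t<\bar t+\delta$ the function $\Pi^k$ is of class $C^{1,2}$, and
\[
Q^{k,j}_t=\sqrt{\alpha_0(X_t)}\;\partial_j(D^k\tilde V+\Pi^k)(t,X_t).
\]
Near time $\bar t$, the tuple is therefore a continuous function of $(t,X_t)$. By ellipticity, the law of $X_t$ charges every open set for $t>0$. Since $\cS$ is closed and necessary, the value of this function at $(\bar t,\bar x)$ lies in $\cS$.

Let $\delta\to0$. On $[\bar t,\bar t+(L+1)\delta]$, the flow started at $(\bar t,\bar x)$ and its spatial derivative tend to $\bar x$ and $I$, uniformly in $L^2$. Also $\int_{\bar t}^1\ell_0\le\delta$. Hence $\Pi^k(\bar t,\bar x)$ and $\partial_j\Pi^k(\bar t,\bar x)$ tend to the sums in \eqref{eq:match}. The entries of orders $2,\dots,N$ thus converge to the prescribed ones. Those of orders $0$ and $1$ agree exactly, by \eqref{eq:relations} and $\Pi^0=\Pi^1=0$.
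\end{proof}

\subsection{A nonoptimal control that satisfies the relations}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
We construct a control whose adjoints satisfy the last three relations in \eqref{eq:relations}, and in case (ii) also the first. It is enough to treat $n=2$. For larger $n$, let $f$ ignore the other coordinates and extend $p$ and $\Gamma$ by zeros.

\emph{Step 1: the cost.} Rescaling the state multiplies $U$ by a constant. In case (i), we may thus assume $1\in\operatorname{int}U$. Choose $\delta\in(0,1/200]$ such that
\[
I_+=I_-=[1+\delta,1+2\delta]\subset\operatorname{int}U .
\]
In case (ii), we may assume $U\supset[2\cdot10^{-5},2]$. Take $\delta=1/200$ and
\[
I_+=[10^{-4},\,2\cdot10^{-4}],\qquad I_-=[1.01,\,1.0101].
\]

Let $\kappa:U\to[0,1]$ be smooth, with $\kappa(1)=0$ and $\kappa=1$ on $I_+\cup I_-$. Let $\chi\in C_c^\infty((-1,1))$ be nonnegative, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Choose $\omega$ with $\omega|I_\pm|\ge3\pi$. For $i=1,2$, put $\omega_{ij}=100^{i-1}\omega$ if $j$ is even and $\omega_{ij}=100^{i+1}\omega$ if $j$ is odd.

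We use the clock $s=1/(1-t)\in[1,\infty)$ and the phases $\phi_{ij}=Mjx_i-\omega_{ij}a$. Define
\[
g(s,x,a)=100(a-1)^2+\frac{200}M\,\kappa(a)\sum_{j\ge1}\chi(s-j)\sum_{i=1}^2(1-\cos\phi_{ij}),
\qquad f=e^{-s}g,\qquad\Phi=0 .
\]
Take $M\ge100$ so large that the oscillating term of $g$ and its first two $a$-derivatives are bounded by $\delta$.

Each derivative of $g$ grows at most polynomially in $s$, uniformly in $(x,a)$. Hence $f$, extended by zero at $t=1$, is a smooth cost. We have $g_{aa}>0$, $g\ge100(a-1)^2$ and $g(s,x,1)=0$. Thus $J_{\inf}=0$, and the constant $1$ is the only optimal control. Every control with values in $I_+\cup I_-$ has positive cost.

Put $\vartheta=-2g_a$, so that $|\vartheta-400(1-a)|\le2\delta$. Let $z=0$ in case (i) and $|z|\le1$ in case (ii). There is $c>0$ such that, for $a\in I_+\cup I_-$,
\begin{equation}\label{eq:numbers}
a\big(z^2+(\vartheta+z)^2\big)\le33,\qquad a\big((\vartheta+z)^2-z^2\big)\ge c .
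\end{equation}
Indeed, in case (i) we have $398\delta\le|\vartheta|\le4.01$. In case (ii) we have $\vartheta\in[399,400]$ on $I_+$ and $\vartheta\in[-4.05,-3.99]$ on $I_-$. In case (ii) we also have
\begin{equation}\label{eq:gsign}
\pm(g-50)\in[49,51]\quad\text{on }I_\pm .
\end{equation}

\emph{Step 2: choosing the phases.} Fix an integer $\ell\ge1$, a point $x$, and signs $\varsigma_0,\varsigma_1,\varsigma_2$. We claim that some $a\in I_{\varsigma_0}$ satisfies
\begin{equation}\label{eq:phase}
\operatorname{dist}\big(\phi_{ij}-\varsigma_i\tfrac\pi4,\ 2\pi\mathbb Z\big)\le\tfrac\pi{24}
\qquad(i=1,2,\quad j=\ell,\ell+1).
\end{equation}
The four frequencies involved are $\omega,10^2\omega,10^4\omega,10^6\omega$. An interval of length $3\pi/\omega'$ contains a subinterval of length $\pi/(12\omega')$ on which the constraint of frequency $\omega'$ holds. This length exceeds $3\pi/(100\omega')$, so four nested choices prove the claim. We always take the smallest such $a$, which is a Borel function of $x$.

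\emph{Step 3: the control.} The time change $dB=s\,dW$, $ds=s^2dt$, defines a Brownian motion $B$ in the clock $s$. We construct $u$ together with an auxiliary process $v=(v_0,v_1,v_2)=(z,y)\in\R\times\R^2$, started at $z=0$, $y=(\frac14,0)$.

For $y\ne0$, let $e=y/|y|$ and put
\[
\Lambda=-z\,ee^\top+(\vartheta+z)(I-ee^\top),\qquad
D=(D_0,D_1,D_2)=\big(g-50,\ s^{-1}\nabla_xg\big),
\]
with $g$ and $\vartheta$ evaluated at $(s,X,u)$. The matrix $\Lambda$ is symmetric, and
\begin{equation}\label{eq:Lambda}
\Tr\Lambda=\vartheta,\qquad\Lambda y=-zy .
\end{equation}
The dynamics are $dX=s^{-1}\sqrt u\,dB$ and
\begin{align}
dy&=\big[(1+s^{-1})y-s^{-1}\nabla_xg\big]ds+\sqrt u\,\Lambda\,dB,\label{eq:y}\\
dz&=\big[(1+2s^{-1})z-(g-50)\big]ds+\sqrt u\,y\cdot dB.\label{eq:z}
\end{align}
In case (i) we replace \eqref{eq:z} by $z\equiv0$.

The control is constant between switching times, the first of which is $s=1$. At each switching time, take $\ell=\lfloor s\rfloor$, let $\varsigma_i$ be the sign of $v_i$ (with $\operatorname{sign}0=+1$), and select the action from Step~2 at the current state. Hold it until one of the following occurs:
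\begin{itemize}
\item $s$ reaches $\ell+1$;
\item some $v_i$ has moved by $1/400$;
\item some $M(\ell+1)X^i$ has moved by $\pi/24$.
\end{itemize}
Between switches the coefficients are locally Lipschitz on $\{y\ne0\}$. The construction therefore gives a strong solution for as long as $0<|y|$, $|v|<1$ and the switching times do not accumulate.

\emph{Step 4: confinement and global existence.} During a holding interval, $\varsigma_i\phi_{ij}\in[\frac\pi6,\frac\pi3]$ modulo $2\pi$ for $j=\ell,\ell+1$. Only these indices contribute to $g$, and they satisfy $j/s\in[\frac12,2]$. Hence
\begin{equation}\label{eq:hess}
\varsigma_iD_i\in[50,400]\quad(i=1,2),\qquad g_{xx}(s,X,u)\ge25Ms^2I .
\end{equation}
Also $\varsigma_iv_i\ge-1/400$. If $\varsigma_iv_i\ge0$, then $v_iD_i\ge49|v_i|$ by \eqref{eq:gsign} and \eqref{eq:hess}. Otherwise $v_iD_i\ge-1$ and $49|v_i|\le1/8$. In case (i) the term with $i=0$ vanishes. In both cases,
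\[
v\cdot D\ge49|v|-4 .
\]

The martingale part of $|v|^2$ is $2\sqrt u\,(zy+\Lambda y)\cdot dB$, which is zero by \eqref{eq:Lambda}. For $|v|\le1$, It\^o's formula and \eqref{eq:numbers} give
\[
\frac d{ds}|v|^2\le6|v|^2+u\big(z^2+(\vartheta+z)^2\big)-2v\cdot D\le47-98|v| .
\]
The right side is negative for $|v|\ge\frac12$. Hence $|v|\le\frac12$ throughout the construction.

The drift and diffusion coefficients of $(X,v)$ are now bounded. At a finite accumulation point of switching times, $(X,v)$ would have a limit, and this contradicts the switching rule.

It remains to exclude $y=0$. By \eqref{eq:numbers}, the drift of $\log|y|$ is at least
\[
-\frac C{|y|}+\frac{u\big((\vartheta+z)^2-z^2\big)}{2|y|^2}\ge-\frac C{|y|}+\frac c{2|y|^2}\ge-C' .
\]
Let $\tau_\varepsilon$ be the first time at which $|y|=\varepsilon$. Since $\log|y|\le0$, optional stopping gives
\[
\PP(\tau_\varepsilon\le s)\log(1/\varepsilon)\le\log4+C's .
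\]
So $y$ never vanishes. The construction extends to all $s\ge1$, and $u$ is an admissible control with $J(u)>0$.

\emph{Step 5: the adjoints.} Return to the clock $t$ and put $p=e^{-s}s^{-1}y$, $\Gamma=e^{-s}\Lambda$. Equation \eqref{eq:y} becomes
\[
dp_t=-f_x(t,X_t,u_t)\,dt+\sqrt{u_t}\,\Gamma_t\,dW_t .
\]
All terms are bounded, and $p_t\to0$ as $t\to1$. Hence $P^1=p$ and $Q^1=\sqrt u\,\Gamma$.

By \eqref{eq:Lambda}, $\frac12\Tr\Gamma_t+f_a(t,X_t,u_t)=0$. The operator norm of $\Lambda$ is at most $401$. By \eqref{eq:hess} and $ds=s^2dt$,
\[
P^2_t=\E_t\int_t^1f_{xx}(t',X_{t'},u_{t'})\,dt'\ge25Me^{-s}I\ge\Gamma_t .
\]
This proves the last three relations in \eqref{eq:relations}.

In case (ii), put $Y_t=50\int_t^1e^{-1/(1-t')}dt'+e^{-s}s^{-2}z$. Equation \eqref{eq:z} becomes
\[
dY_t=-f(t,X_t,u_t)\,dt+\sqrt{u_t}\,p_t\cdot dW_t,\qquad Y_1=0 .
\]
Hence $P^0=Y$ and $Q^0=\sqrt u\,P^1$, which is the first relation. Proposition~\ref{prop:real} now applies at almost every $(t,\omega)$ and proves (ii).

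In case (i), membership in $\cS$ does not depend on $(P^0,Q^0)$. We may therefore replace these entries by $(0,\sqrt u\,P^1)$ and apply the same proposition.
\end{proof}

\begin{remark}
For this control, $r(u)=0$, and \eqref{eq:HG} shows that $u_t$ is the unique minimizer of $\cH^u_t$ for $t<1$. Both SU-MSA and \eqref{eq:alg} stop at $u$. The construction uses the memory carried by $v$ and a cost whose convexity in $a$ degenerates at the terminal time. Theorem~\ref{thm:nogo} makes no assertion about conditions restricted to feedback controls or to uniformly convex costs.
\end{remark}

\end{document}
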